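# Minimax Conditional Goodness-of-Fit Testing under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional kernel Stein discrepancies test a model for a response given a covariate, leaving the law of the covariate unspecified. Their guarantees assume independent observations, whereas in time series and adaptive experiments the covariates depend on earlier responses. We determine what such feedback costs. For conditional densities with smoothness $s$ in a $d$-dimensional covariate and $s'$ in a response on a compact $d'$-dimensional manifold, the minimax total variation separation rate under arbitrary feedback is
$$\max\big\{n^{-2/(4+d/s+d'/s')},\;n^{-1/(2+d/s)}\big\}$$
for all $s,s'>0$. Feedback is therefore free exactly when $d/s\le d'/s'$. The rate is attained by a Stein test that has finite-sample level and evaluates only the score at the data. For $m$ covariate values and $N$ response values, detecting a misfit $\varepsilon$ takes $\Theta((\sqrt{mN}+m)/\varepsilon^2)$ observations when $N\ge\min\{m,\varepsilon^{-2}\}$. For smaller $N$ we obtain the sample complexity up to one logarithm.

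## 1 INTRODUCTION

Testing the goodness-of-fit (GoF) of a distribution takes far fewer observations than learning it. With $M$ effective degrees of freedom, a misfit $\varepsilon$ can be detected from about $\sqrt M/\varepsilon^2$ independent samples (Ingster, 1987; Paninski, 2008; Valiant and Valiant, 2017). Kernel Stein discrepancies (KSDs; Chwialkowski et al., 2016; Liu et al., 2016) extend GoF testing to non-normalized models, and regularized KSD tests are minimax optimal over a range of smoothness classes (Hagrass et al., 2026).

Jitkrittum et al. (2020) constructed a Stein test for conditional models on Euclidean spaces. Matteucci and Kalinke (2026) lifted KSDs on general domains, including manifolds and discrete sets, to conditional KSDs (CKSDs). They prove that the CKSD characterizes the model and can be estimated at rate $\sqrt n$ from i.i.d. pairs. They also observe that the underlying Stein identity holds for every covariate distribution.

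The identity holds even if each covariate is chosen after seeing the earlier responses. It is less clear what such data can reveal, because the covariates may be steered so that noise cancels signal. Classical rates for specification testing concern exogenous designs (Guerre and Lavergne, 2005; Ingster and Sapatinas, 2009). The sequential KSD test of Martinez-Taboada and Ramdas (2025) has power guarantees for i.i.d. data, and in Sandoval et al. (2026) the statistician chooses the design. Tests for Markov chains use symmetry or mixing (Daskalakis et al., 2018; Wolfer and Kontorovich, 2020). The closest lower bounds concern the estimation of one regression coefficient from adaptively collected data (Khamaru et al., 2021; Lin et al., 2023).

We show that the cost of feedback depends on how the complexity of the covariate compares with that of the response. Our contributions are the following.

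- We construct a CKSD with a design-dependent covariate kernel. With $m$ effective covariate dimensions and $N$ effective response dimensions, it needs $O((\sqrt{mN}+m)/\varepsilon^2)$ observations under any feedback (Theorem 5). The term added to the classical $\sqrt{mN}$ does not involve $N$.
- On manifolds this is optimal up to constants, for every smoothness and dimension (Theorem 8).
- On discrete sets we determine the sample complexity up to constants for large response alphabets, and up to a logarithm otherwise (Theorem 10). Feedback is free exactly when $m=O(N)$.

**Outline** Section 2 fixes notation. Section 3 states the problem and introduces the statistic. Section 4 gives the minimax rates. Proofs are in Appendix A and external results in Appendix B.

## 2 BACKGROUND

### 2.1 Notation

**General** $\mathrm{TV}$ is the total variation distance. Positive constants $c,C$ may change from line to line, and $\asymp$ is equality up to such constants. The Hölder norm $\|f\|_{C^s}$ on $[0,1]^d$ is the maximum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of top order.

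**Hilbert Spaces** $\mathcal H$ is a real separable Hilbert space with norm $\|\cdot\|$. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$ and the Euclidean norm is $|\cdot|$.

### 2.2 Conditional Kernel Stein Discrepancy

Let $\mathcal X,\mathcal Y$ be Polish spaces. The model $Q=(Q_x)$ and the truth $P=(P_x)$ are probability kernels from $\mathcal X$ to $\mathcal Y$. A *conditional Stein feature map* is a measurable map $(x,y)\mapsto\psi_x(y)\in\mathcal H$ with $\mathbb E_{Q_x}\psi_x(Y)=0$ for all $x$. Put
$$\mu(x)=\mathbb E_{P_x}\psi_x(Y),$$
so that $\|\mu(x)\|$ is the KSD at $x$. For a scalar kernel $k$ on $\mathcal X$, Matteucci and Kalinke (2026) estimate the squared CKSD by averaging $k(X_u,X_t)\langle\psi_{X_u}(Y_u),\psi_{X_t}(Y_t)\rangle$ over pairs of observations.

## 3 CONDITIONAL TESTING UNDER FEEDBACK

### 3.1 Problem Statement

A *design* $\pi=(\pi_t)_{t\le n}$ is a sequence of probability kernels from $(\mathcal X\times\mathcal Y)^{t-1}$ to $\mathcal X$. The data are generated by
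$$X_t\sim\pi_t(\,\cdot\mid X_1,Y_1,\dots,X_{t-1},Y_{t-1}),\qquad Y_t\sim P_{X_t},$$
and their law is $\mathbb P_{P,\pi}$. A quantity indexed by $t$ is *predictable* if it is a function of $X_1,Y_1,\dots,Y_{t-1},X_t$. We measure misfit where the model was used:
$$D_n=\frac1n\sum_{t=1}^n\mathrm{TV}(P_{X_t},Q_{X_t}).$$

Fix $\alpha\in(0,1/4]$.

**Definition 1 (Detection).** A possibly randomized test *detects* $\varepsilon$ over a class $\mathcal P$ if, for every design $\pi$ and every $P\in\mathcal P$,
$$\mathbb P_{Q,\pi}(\text{reject})\le\alpha,\qquad \mathbb P_{P,\pi}(\text{accept and }D_n\ge\varepsilon)\le\alpha .$$

**Remark 2.** Designs include i.i.d. and deterministic covariates, Markov chains ($X_t=Y_{t-1}$), controlled systems and bandit algorithms. No stationarity, mixing or exploration is assumed.

### 3.2 Proposed Statistic

In the rest of this section, $\mathcal X=[0,1]^d$ and $\mathcal Y$ is arbitrary.

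**Assumption 3.** There are $s>0$ and $A,N\ge1$ such that:

1. For all $x$ and $v\in\mathcal H$, $\ \mathbb E_{P_x}\langle\psi_x(Y),v\rangle^2\le A\|v\|^2$ and $\mathbb E_{P_x}\|\psi_x(Y)\|^2\le AN$.
2. $\|\langle\mu(\cdot),v\rangle\|_{C^s}\le A$ whenever $\|v\|\le1$ or $v=\psi_{x'}(y)$ for some $(x',y)$.

Thus $N$ is the effective dimension of the feature map.

**Cells** Partition $\mathcal X$ into $m=h^{-d}\le n$ cubes of side $h=2^{-J}$, called cells. Let $r$ be the dimension of the space of polynomials of degree less than $s$. Fix $r$ unisolvent interpolation nodes in $(0,1)^d$ and rescale them to every dyadic cube. Let $\phi_t\in\mathbb R^r$ be the Lagrange basis of the cell containing $X_t$, evaluated at $X_t$. Then $|\phi_t|\le C$.

**Groups** Let $b=\lceil n/m\rceil$. Split the visit times of each cell, in order, into groups of capacities $b,2b,4b,\dots$, and write $\beta_Gb$ for the capacity of group $G$. For $u\le t$ in the same group $G$, set
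$$V_t^{(i)}=4^{-i}\beta_Gb\,I_r+\sum_{t'\in G,\,t'\le t}\phi_{t'}\phi_{t'}^{\mathsf T},\qquad
k_{ut}=k_{tu}=\sqrt{\beta_G}\sum_{i=0}^{\lceil Js\rceil}\frac{\phi_u^{\mathsf T}\big(V_t^{(i)}\big)^{-1}\phi_t}{(1+i)^3}.$$
For times in different groups, set $k_{ut}=0$.

**Definition 4 (Predictable CKSD statistic).**
$$T_n=\sum_{u\ne t}k_{ut}\,\big\langle\psi_{X_u}(Y_u),\psi_{X_t}(Y_t)\big\rangle .$$

The weights $\phi_u^{\mathsf T}V_t^{-1}\phi_t$ are those of the forecaster of Vovk (2001) and Azoury and Warmuth (2001). The mixture over $i$ and the growing groups serve to remove logarithmic losses.

### 3.3 Guarantees

Let $\bar\mu_n=\frac1n\sum_t\|\mu(X_t)\|$. The following result is proved in Appendix A.1.

**Theorem 5 (Behavior under any design).** *Under Assumption 3, the following hold for every design, with constants depending only on $(d,s,A)$.*

*(i) If $\mu\equiv0$, then $\mathbb ET_n^2\le CmN$.*

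*(ii) In general, $T_n\ge cn\bar\mu_n^2-R$ for a random variable $R\ge0$ with*
$$\mathbb ER\le C\big(\sqrt{mN}+m+nh^{2s}\big).$$

**Remark 6.**

(a) **Level.** If Assumption 3 holds for $P=Q$, rejecting when $T_n>\sqrt{CmN/\alpha}$ has level $\alpha$ for every $n$ and every design.

(b) **The term $m$.** Under feedback, the cross term between noise and signal is not centered. Bounding it by Cauchy–Schwarz in $\mathcal H$ would cost $mN$, the complexity of estimation. Within a cell, however, the signal nearly lies in an $r$-dimensional subspace, and only the noise in that subspace can be turned against it.

## 4 MINIMAX RATES

### 4.1 Smooth Manifolds

**Additional Notation** Let $\mathcal X=[0,1]^d$, and let $\mathcal Y$ be a compact connected Riemannian manifold without boundary, of dimension $d'\ge1$. Densities and $L^p$ norms refer to the normalized volume. The Laplace–Beltrami operator is $\Delta$, and $\mathcal H$ is the space of mean-zero functions in $L^2(\mathcal Y)$. Fix $s,s',L>0$ and put $a=d/s$, $a'=d'/s'$.

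**Assumption 7.** Each $Q_x$ has a positive $C^1$ density $q_x$. Its score $\mathbf s(x,y)=\nabla_y\log q_x(y)$ satisfies $\|\langle\mathbf s(\cdot,y),v\rangle\|_{C^s}\le L$ for every $y$ and every unit tangent vector $v$ at $y$.

Let $\mathcal P$ consist of all $P$ with densities $q_x+w(x,\cdot)$ such that
$$\sup_y\|w(\cdot,y)\|_{C^s}\le L,\qquad \sup_x\|(-\Delta)^{s'/2}w(x,\cdot)\|_2\le L .$$

For $\tau\in(0,1]$, define $\psi_x(y)\in\mathcal H$ by
$$\langle\psi_x(y),v\rangle=(\mathcal S_xe^{\tau\Delta}v)(y),\qquad \mathcal S_xv=v+\langle\mathbf s(x,\cdot),\nabla\Delta^{-1}v\rangle .\tag{1}$$
This is a Stein feature map, since $\mathcal S_xv=q_x^{-1}\operatorname{div}(q_x\nabla\Delta^{-1}v)$. It corresponds to the second-order manifold KSD (Xu and Matsuda, 2021; Barp et al., 2022) with the kernel of $\Delta^{-2}e^{2\tau\Delta}$. It involves the model only through $\mathbf s(x,y)$.

Our main result is proved in Appendices A.2 and A.3.

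**Theorem 8 (Minimax rate on manifolds).** *Let Assumption 7 hold and let*
$$\varepsilon_n=\max\big\{n^{-2/(4+a+a')},\ n^{-1/(2+a)}\big\}.$$
*There are $c,C>0$, depending only on $(d,s,s',L,\mathcal Y,\alpha)$, such that for all $n$:*

*(i) The test of Remark 6(a) with features (1), $h\asymp\varepsilon_n^{1/s}$ and $\tau\asymp\varepsilon_n^{2/s'}$ detects $C\varepsilon_n$ over $\mathcal P$.*

*(ii) No test detects $c\varepsilon_n$ over $\mathcal P$. This remains true if the test knows $Q$ completely and has to work for only one, known, design.*

**Remark 9.**

(a) **Phase transition.** For i.i.d. uniform covariates, the minimax rate is Ingster's $n^{-2/(4+a+a')}$, as Appendices A.2 and A.3 also show. It survives arbitrary feedback if and only if $a\le a'$. With equal smoothness the condition is $d\le d'$. This covers the dimensions of the rotamer example of Matteucci and Kalinke (2026), where $d=1$ and $d'=2$.

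(b) **Markov chains.** If $\mathcal Y$ is a torus, $X_t=Y_{t-1}$ and $s=s'$, then $a=a'$. A non-normalized transition density can thus be tested from one trajectory at the rate for independent pairs, however slowly the chain mixes.

### 4.2 Discrete Sets

**Additional Notation** Let $|\mathcal X|=m\ge2$ and $|\mathcal Y|=N\ge2$, and let $\mathcal P$ contain all probability kernels. Define
$$n_0=\frac{\sqrt{mN}}{\varepsilon^2}+\frac{(m^2N)^{1/3}}{\varepsilon^2}+m\min\Big\{\frac{\sqrt N}{\varepsilon},\frac1{\varepsilon^2}\Big\}.$$

The next result is proved in Appendices A.4 and A.5.

**Theorem 10 (Sample complexity on discrete sets).** *There are $c,C,\varepsilon_0>0$, depending only on $\alpha$, such that for $\varepsilon\le\varepsilon_0$:*

*(i) For every $Q$, some test detects $\varepsilon$ whenever $n\ge Cn_0\log\big(2+\min\{m,\varepsilon^{-2}\}/N\big)$.*

*(ii) For some $Q$, no test detects $\varepsilon$ when $n\le cn_0$.*

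*In particular, for $N\ge\min\{m,\varepsilon^{-2}\}$ the sample complexity is $\Theta\big((\sqrt{mN}+m)/\varepsilon^2\big)$.*

**Remark 11.**

(a) **Phase transition.** The sample complexity $\sqrt{mN}/\varepsilon^2$ for i.i.d. uniform covariates survives feedback if and only if $m=O(N)$. Every Markov chain on $N$ states can be tested, in the sense of Definition 1, from $O(N/\varepsilon^2)$ steps.

(b) **Limitations.** The logarithmic gap for small $N$ remains open. The discrete test uses normalized probabilities. In contrast to Theorem 8, the designs in the lower bound depend on $P$, as Definition 1 allows.

## A PROOFS

### A.1 Proof of Theorem 5

Write $\xi_t=\psi_{X_t}(Y_t)$, $\mu_t=\mu(X_t)$ and $W_t=\xi_t-\mu_t$. The $W_t$ are martingale differences, and $(k_{ut})_{u\le t}$ is predictable.

A group is a random set of times with a deterministic label, namely its cell and its capacity. The event $t\in G$ is predictable. The nonempty groups of a cell with $n_B$ visits have $\sum\beta_G\le2n_B/b+1$, so
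$$\sum_{G\ne\emptyset}\beta_G\le3m .\tag{2}$$
For sequences $f,g$ in $\mathcal H$, let $\mathcal K_G(f,g)=\sum_{u,t\in G}k_{ut}\langle f_u,g_t\rangle$ and $\mathcal K=\sum_G\mathcal K_G$.

**Lemma 12.** *The form $\mathcal K_G$ is positive semidefinite, and*
$$\sum_{t\in G}k_{tt}\le C\sqrt{\beta_G},\qquad \sum_{t\in G}\Big\|\sum_{u<t}k_{ut}f_u\Big\|^2\le2\sqrt{\beta_G}\,\mathcal K_G(f,f).\tag{3}$$
*For $0\le i\le\lceil Js\rceil$ and every linear $\Theta:\mathbb R^r\to\mathcal H$,*
$$\Big(\sum_{t\in G}\langle f_t,\Theta\phi_t\rangle\Big)^2\le\frac{(1+i)^3}{\sqrt{\beta_G}}\,\mathcal K_G(f,f)\Big(\sum_{t\in G}\|\Theta\phi_t\|^2+4^{-i}\beta_Gb\|\Theta\|_{\rm HS}^2\Big).\tag{4}$$

*Proof.* Fix $i$ and number the elements of $G$ as $1,\dots,l$. Put $V_t=V_t^{(i)}$, $S_t=\sum_{u\le t}f_u\phi_u^{\mathsf T}$ and $\|S\|_M^2=\operatorname{tr}(SMS^*)$. Telescoping gives
$$V_{u\vee t}^{-1}=V_l^{-1}+\sum_{t'>u\vee t}(V_{t'-1}^{-1}-V_{t'}^{-1}).$$
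The Sherman–Morrison formula gives $V_{t-1}^{-1}-V_t^{-1}\succeq V_t^{-1}\phi_t\phi_t^{\mathsf T}V_t^{-1}$. Hence
$$\sum_{u,t}\phi_u^{\mathsf T}V_{u\vee t}^{-1}\phi_t\,\langle f_u,f_t\rangle=\|S_l\|^2_{V_l^{-1}}+\sum_t\|S_{t-1}\|^2_{V_{t-1}^{-1}-V_t^{-1}}\ge\|S_l\|^2_{V_l^{-1}}+\sum_t\|S_{t-1}V_t^{-1}\phi_t\|^2 .$$
This proves semidefiniteness. The first term on the right yields (4), because $\langle S_l,\Theta\rangle_{\rm HS}^2\le\|S_l\|_{V_l^{-1}}^2\|\Theta\|_{V_l}^2$. The second yields the second bound in (3), by Jensen's inequality and $\sum_i(1+i)^{-3}<2$.

Finally, $\phi_t^{\mathsf T}V_t^{-1}\phi_t=1-\det V_{t-1}/\det V_t\le\log(\det V_t/\det V_{t-1})$. The sum over $t$ is at most $r\log(1+C4^i)\le C(1+i)$. Summing over $i$ gives the first bound in (3). ∎

For a dyadic cube $B$, let $\mu_B$ be the polynomial interpolating $\mu$ at the nodes of $B$, and let $\varrho_B=\mu-\mu_B$. Set $\delta=C_0h^s$ with $C_0\ge A$ sufficiently large. Interpolation reproduces Taylor polynomials. So if $B$ has side $2^lh$ and $v$ is as in Assumption 3(2), then for $x,x'\in B$,
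$$|\langle\varrho_B(x),v\rangle|\le2^{ls}\delta,\qquad|\langle\varrho_B(x)-\varrho_B(x'),v\rangle|\le2^{ls}\delta\Big(\frac{|x-x'|}{2^lh}\Big)^{s\wedge1}.\tag{5}$$

The design may concentrate where $\|\mu\|$ is much smaller than its maximum over the cell. The next lemma shows that few cells allow this. For a cell $B$, let $i_B$ be the least integer $i\ge0$ with
$$\sup_B\|\mu\|\le2^i\big(\inf_B\|\mu\|+\delta\big).$$
Since $\|\mu\|\le A$, we have $i_B\le\lceil Js\rceil$.

**Lemma 13.** $\sum_B(1+i_B)^6\le Cm$, *where the sum is over all cells.*

*Proof.* Fix $0\le l\le J$ and a dyadic cube $B'$ of side $2^lh$. The function $F=\|\mu_{B'}\|^2$ is a polynomial of degree less than $2s$. Call a cell $B\subset B'$ *steep* if $\sup_BF>4\inf_BF$. If $B$ is not steep, (5) gives $\sup_B\|\mu\|\le2\inf_B\|\mu\|+3\cdot2^{ls}\delta$, so $i_B\le ls+3$.

If $B$ is steep, then $\sup_B|\partial_jF|\ge ch^{-1}\sup_BF$ for some $j$. For polynomials of bounded degree, the mean of $|\partial_jF|^{1/2}$ over a cube is comparable to its supremum. Therefore
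$$\sum_j\int_B|\partial_jF/F|^{1/2}\ge ch^{d-1/2}.$$
On almost every line parallel to the $j$-th axis, $|\partial_jF/F|\le\sum_z|x_j-z|^{-1}$, where $z$ runs over fewer than $2s$ complex roots. Integrating along these lines gives
$$\int_{B'}|\partial_jF/F|^{1/2}\le C(2^lh)^{d-1/2}.$$
So at most a fraction $C2^{-l/2}$ of the cells in $B'$ are steep. Thus $\#\{B:i_B>ls+3\}\le Cm2^{-l/2}$. This holds trivially for $l>J$, and the claim follows. ∎

Now decompose
$$T_n=U+\mathcal K(\mu,\mu)+2\mathcal K(W,\mu)-\sum_tk_{tt}\big(2\langle\xi_t,\mu_t\rangle-\|\mu_t\|^2\big),\qquad U=\sum_{u\ne t}k_{ut}\langle W_u,W_t\rangle .\tag{6}$$
The last sum is at most $Cm$ in absolute value, by Assumption 3(2), (2) and (3). Put $p_G=\mathbb P(G\ne\emptyset)$, so that $\sum_G\beta_Gp_G\le3m$.

**Noise.** The off-diagonal terms of $\mathcal K_G(W,W)$ have mean zero by predictability. Hence
$$\mathbb E\mathcal K_G(W,W)=\mathbb E\sum_{t\in G}k_{tt}\|W_t\|^2\le CN\sqrt{\beta_G}\,p_G.$$
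Orthogonality of martingale increments and (3) give
$$\mathbb EU^2\le4A\,\mathbb E\sum_t\Big\|\sum_{u<t}k_{ut}W_u\Big\|^2\le CN\sum_G\beta_Gp_G\le CmN .\tag{7}$$
This proves (i).

**Signal.** Let $G$ be a nonempty group in the cell $B$, and let $\nu^2=|G|^{-1}\sum_{t\in G}\|\mu_t\|^2$. Suppose $\nu>2\delta$. Let $\Theta$ have the nodal values of $\mu$ as its columns, so that $\Theta\phi_t=\mu_B(X_t)$. By (5) and the definition of $i_B$,
$$\sum_{t\in G}\langle\mu_t,\Theta\phi_t\rangle\ge\tfrac12|G|\nu^2,\qquad\sum_{t\in G}\|\Theta\phi_t\|^2\le\tfrac94|G|\nu^2,\qquad\|\Theta\|_{\rm HS}^2\le\tfrac94r\,4^{i_B}\nu^2 .$$
Apply (4) with $i=i_B$ and use $|G|\le\beta_Gb$. Including the case $\nu\le2\delta$, we obtain
$$\sum_{t\in G}\|\mu_t\|\le|G|\nu\le2|G|\delta+C\Big(b\sqrt{\beta_G}\,(1+i_B)^3\,\mathcal K_G(\mu,\mu)\Big)^{1/2}.$$
Over the nonempty groups of one cell, $\sum\sqrt{\beta_G}\le4(\sum\beta_G)^{1/2}$. Cauchy–Schwarz, (2) and Lemma 13 therefore give $\sum_{G\neq\emptyset}\sqrt{\beta_G}(1+i_B)^3\le Cm$. Sum the last display over $G$, apply Cauchy–Schwarz again and use $mb\le2n$. This gives $n\bar\mu_n\le2n\delta+C\sqrt{n\mathcal K(\mu,\mu)}$, and hence
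$$\mathcal K(\mu,\mu)\ge cn\bar\mu_n^2-Cn\delta^2 .\tag{8}$$

**Cross term.** The Cholesky algorithm provides predictable vectors $\gamma_t\in\mathbb R^n$ with $k_{ut}=\langle\gamma_u,\gamma_t\rangle$. By (3),
$$\sum_{t\in G}|\gamma_t|\le C\beta_G^{3/4}\sqrt b .\tag{9}$$
On $G$ we split $\mu=\mu_B+\varrho_B$, with both parts evaluated at the $X_t$.

For the polynomial part, let $\Pi_B$ project onto the span of the nodal values of $\mu$ in $B$. It is deterministic and has rank at most $r$. Let $\Omega_G=\mathcal K_G(\Pi_BW,\Pi_BW)$. The computation for the noise, with $rA$ in place of $AN$, gives $\mathbb E\Omega_G\le C\sqrt{\beta_G}\,p_G$. As $\Omega_G=0$ when $G$ is empty, also $\mathbb E\sqrt{\Omega_G}\le C\beta_G^{1/4}p_G$.

We have $\mathcal K_G(W,\mu_B)=\mathcal K_G(\Pi_BW,\mu_B)$. Moreover $\mathcal K_G(\varrho_B,\varrho_B)^{1/2}\le C\beta_G^{3/4}\sqrt b\,\delta$ by (5) and (9). Cauchy–Schwarz and the triangle inequality for $\mathcal K_G$ now yield
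$$2|\mathcal K_G(W,\mu_B)|\le\tfrac12\mathcal K_G(\mu,\mu)+2\Omega_G+C\beta_G^{3/4}\sqrt b\,\delta\sqrt{\Omega_G}.\tag{10}$$

For the remainder, define $Z(x)=\sum_{u\in G}\langle W_u,\varrho_B(x)\rangle\gamma_u$ for $x\in B$. Then
$$\mathcal K_G(W,\varrho_B)=\sum_{t\in G}\langle Z(X_t),\gamma_t\rangle.$$
For fixed $x$, $Z(x)$ is the endpoint of a martingale. Fix $p>\max\{2,d/(s\wedge1)\}$. By (3), (5) and Theorem B.1,
$$\|Z(x)\|_{L^p}\le C\beta_G^{1/4}\delta\,p_G^{1/p},\qquad\|Z(x)-Z(x')\|_{L^p}\le C\beta_G^{1/4}\delta\,p_G^{1/p}\,(|x-x'|/h)^{s\wedge1}.$$
The function $Z$ is continuous, so we may chain along the dyadic grids of $B$. Level $l$ has at most $C2^{ld}$ links of length $C2^{-l}h$, and $\sum_l2^{ld/p-l(s\wedge1)}<\infty$. Hence $\|\sup_B|Z|\|_{L^p}\le C\beta_G^{1/4}\delta p_G^{1/p}$. Hölder's inequality on $\{G\ne\emptyset\}$ and (9) give
$$\mathbb E|\mathcal K_G(W,\varrho_B)|\le C\beta_G\sqrt b\,\delta\,p_G .\tag{11}$$

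Summing (10) and (11) over groups gives $2\mathcal K(W,\mu)\ge-\frac12\mathcal K(\mu,\mu)-R'$, where $R'\ge0$ and
$$\mathbb ER'\le C(m+m\sqrt b\,\delta)\le C(m+n\delta^2).$$
Together with (6), (7) and (8), this proves (ii). ∎

### A.2 Proof of Theorem 8(i)

The score is bounded and $\mathcal Y$ is compact and connected, so $c\le q_x\le C$. The densities in $\mathcal P$ are therefore bounded.

**Assumption 3 holds with $N=\tau^{-d'/2}$.** The operator $\mathcal S_x$ is bounded on $L^2$, so $\mathbb E_{P_x}\langle\psi_x(Y),v\rangle^2\le C\|e^{\tau\Delta}v\|_2^2$. Summing over an orthonormal basis and using Theorem B.3 gives part 1.

For part 2, the Stein identity gives $\langle\mu(x),v\rangle=\int w(x,\cdot)\,\mathcal S_xe^{\tau\Delta}v$. Since $C^s$ is an algebra, Theorem B.3 implies
$$\|\langle\mu(\cdot),v\rangle\|_{C^s}\le C\big(\|e^{\tau\Delta}v\|_1+\|\nabla\Delta^{-1}e^{\tau\Delta}v\|_1\big)\le C\|v\|_1 .$$
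The same theorem gives $|\langle\psi_{x'}(y),v\rangle|\le C\|v\|_\infty$, so $\|\psi_{x'}(y)\|_1\le C$. Unit vectors have $\|v\|_1\le1$. Part 2 follows.

**The KSD controls total variation.** Fix $x$ and write $w=w(x,\cdot)$. Then $\mu(x)=e^{\tau\Delta}f$ with $f=\mathcal S_x^*w\in\mathcal H$.

By the Lax–Milgram theorem and the Poincaré inequality, $\operatorname{div}(q_x\nabla g)=w$ has a weak solution with $\|\nabla g\|_2\le C\|w\|_2$. The function
$$v=\Delta g=w/q_x-\langle\mathbf s(x,\cdot),\nabla g\rangle$$
lies in $\mathcal H$, has $\|v\|_2\le C\|w\|_2$ and satisfies $\mathcal S_xv=w/q_x$. Thus $c\|w\|_2^2\le\langle f,v\rangle$, which gives $\|f\|_2\ge c\|w\|_2$.

Next let $v$ be a unit vector in the closed span of the eigenfunctions of $-\Delta$ with eigenvalue above $1/\tau$. Then $\|\nabla\Delta^{-1}v\|_2\le\sqrt\tau$, so
$$|\langle f,v\rangle|\le L\tau^{s'/2}+L\sqrt\tau\|w\|_2.$$
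On the orthogonal complement, $e^{\tau\Delta}\succeq e^{-1}$. Hence $e\|\mu(x)\|\ge(c-L\sqrt\tau)\|w\|_2-L\tau^{s'/2}$. For $\tau$ at most a small constant $\tau_0$, this gives
$$D_n\le C\big(\bar\mu_n+\tau^{s'/2}\big).\tag{12}$$

**Conclusion.** Let $h$ be the smallest number $2^{-J}\ge\varepsilon_n^{1/s}$, and let $\tau=\tau_0\varepsilon_n^{2/s'}$. Then $m\le\varepsilon_n^{-a}\le n$ and $N\le C\varepsilon_n^{-a'}$, so
$$\sqrt{mN}+m+nh^{2s}\le Cn\varepsilon_n^2.$$
The level follows from Theorem 5(i). By Theorem 5(ii) and Markov's inequality, outside an event of probability $\alpha$, acceptance implies $\bar\mu_n\le C\varepsilon_n$. Now apply (12). ∎

**The i.i.d. benchmark in Remark 9(a).** For i.i.d. uniform covariates, let $k$ be the kernel of the $L^2$ projection $\Pi$ onto piecewise polynomials. The vectors $k(\cdot,X_t)\otimes\xi_t$ are i.i.d. with mean $\Pi\mu$. Their covariance has norm at most $A$ and trace at most $ArmN$.

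The U-statistic of their inner products therefore has mean $\|\Pi\mu\|_{L^2}^2\ge\|\mu\|_{L^2}^2-\delta^2$ and variance at most $C(\|\Pi\mu\|_{L^2}^2/n+mN/n^2)$. It yields a test with power $1-\alpha$ once $\|\mu\|_{L^2}^2\ge C(\delta^2+\sqrt{mN}/n)$. For smaller $\mu$, we have $\bar\mu_n\le\|\mu\|_{L^2}/\alpha$ with probability at least $1-\alpha$. By (12), the choice $h^s\asymp\tau^{s'/2}\asymp n^{-2/(4+a+a')}$ gives the claimed rate.

### A.3 Proof of Theorem 8(ii)

All our lower bounds use the following observation.

**Lemma 14.** *Draw $(P,\pi)$ at random with $P\in\mathcal P$, then draw the data from $\mathbb P_{P,\pi}$. Let $\bar{\mathbb P}$ be the marginal law of the data. Suppose that*

*(a) $\mathrm{TV}(\bar{\mathbb P},\mathbb P_{Q,\pi_0})\le1/5$ for some design $\pi_0$;*

*(b) $\Pr\big(\mathrm{TV}(P_{X_t},Q_{X_t})<2\varepsilon\big)\le1/10$ for every $t$.*

*Then no test detects $\varepsilon$.*

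*Proof.* If $D_n<\varepsilon$, more than half of the events in (b) occur. This has probability at most $1/5$. A detecting test would thus accept with $\bar{\mathbb P}$-probability at most $1/4+1/5$. By (a), it accepts with probability at least $3/4-1/5$, a contradiction. ∎

Partition $\mathcal X$ into $m=h^{-d}$ cubes $B=x_B+h[0,1]^d$, with $1/h$ an integer. Let $\chi_0$ be smooth, $[0,1]$-valued, supported in $(0,1)^d$, and equal to $1$ on a subcube of volume $9/10$.

**The term $n^{-2/(4+a+a')}$.** This is Ingster's argument, with i.i.d. uniform covariates. In one chart of $\mathcal Y$, take $N\asymp(h')^{-d'}$ disjointly supported copies $\chi_j$ of a $[0,1]$-valued bump at scale $h'$. Put $v_j=(h')^2\Delta\chi_j$. These functions are uniformly bounded and have mean zero. They satisfy $\|v_j\|_2^2\le C/N$ and
$$\|v_j\|_1\ge|\langle v_j,\chi_j\rangle|=(h')^2\|\nabla\chi_j\|_2^2\ge c/N.$$

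With independent uniform signs $\sigma_{Bj}$, let
$$w(x,y)=\eta\sum_{B,j}\sigma_{Bj}\,\chi_0\big((x-x_B)/h\big)\,v_j(y).$$
For integers $l\ge0$, $\|\Delta^lw(x,\cdot)\|_2\le C_l\eta(h')^{-2l}$. By interpolation, $P\in\mathcal P$ whenever $\eta\le c\min\{h^s,(h')^{s'}\}$. Condition (b) holds with $\varepsilon=c\eta$.

Let $\sigma'$ be an independent copy of $\sigma$. There are numbers $0\le\lambda_{Bj}\le C\eta^2/(mN)$ such that
$$1+\chi^2(\bar{\mathbb P},\mathbb P_{Q,\pi})=\mathbb E\Big(1+\sum_{B,j}\sigma_{Bj}\sigma'_{Bj}\lambda_{Bj}\Big)^n\le\prod_{B,j}\cosh(n\lambda_{Bj})\le\exp\Big(\frac{Cn^2\eta^4}{mN}\Big).\tag{13}$$
Take $h^s\asymp(h')^{s'}\asymp n^{-2/(4+a+a')}$, and let $\eta$ be a small multiple of this rate. Then (a) holds.

**The term $n^{-1/(2+a)}$.** The design is modeled on posterior matching in feedback communication (Horstein, 1963; Shayevitz and Feder, 2011). Let $1/h=\lceil n^{1/(2s+d)}\rceil$ and $\eta=c_1h^s$. The range of
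$$\chi(x)=\chi_0(x)(\cos4\pi x_1,\sin4\pi x_1)$$
contains the unit circle. Fix a smooth nonzero mean-zero function $v$ with $|v|\le\inf q$. Draw the $\theta_B$ independently and uniformly from the unit circle, and set
$$w(x,y)=\eta\,\big\langle\theta_B,\chi((x-x_B)/h)\big\rangle\,v(y),\qquad x\in B.$$
For small $c_1$ we have $P\in\mathcal P$ and $b\eta^2\le1$, where $b=\lceil n/m\rceil$.

The design visits the cubes cyclically. If the cube at time $t$ is $B$, put
$$\Lambda_t(\theta)=\prod_{u<t:\,X_u\in B}\Big(1+\eta\langle\theta,e_u\rangle\frac{v(Y_u)}{q_{X_u}(Y_u)}\Big).$$
By a fixed measurable rule, choose a unit vector $e_t$ orthogonal to $\int\theta\Lambda_t(\theta)\,d\theta$, and a point $X_t\in B$ with $\chi((X_t-x_B)/h)=e_t$. Here $d\theta$ is the uniform probability measure. This design does not depend on $P$.

By induction, $\int\Lambda_t\,d\theta=1$, so $\Lambda_t$ is the posterior density of $\theta_B$. By the choice of $e_t$, the predictive density of $Y_t$ is exactly $q_{X_t}$. Hence $\bar{\mathbb P}=\mathbb P_{Q,\pi}$, which gives (a).

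Under this law, $\mathbb E\Lambda_t(\theta)^2\le(1+\eta^2)^b\le3$ for each $\theta$. The set $\{\theta:|\langle\theta,e_t\rangle|<1/300\}$ has measure at most $1/300$. Cauchy–Schwarz gives
$$\Pr\big(|\langle\theta_B,e_t\rangle|<1/300\big)\le1/10 .$$
Since $\mathrm{TV}(P_{X_t},Q_{X_t})=\frac12\eta\|v\|_1|\langle\theta_B,e_t\rangle|$, condition (b) holds with $\varepsilon=c\eta\asymp n^{-1/(2+a)}$. ∎

### A.4 Proof of Theorem 10(i)

As in Goldreich (2016), replace each response by a uniform symbol with probability $1/2$. The modified data again follow Section 3.1 for some design, and $D_n$ is halved. We may therefore assume $q_x\ge1/(2N)$.

**The statistic.** With $\mathbf e_y$ the standard basis vectors, the Stein features $\psi_x(y)=(\mathbf e_y-q_x)/\sqrt{q_x}$ have kernel
$$H_x(y,y')=\mathbf 1\{y=y'\}/q_x(y)-1.$$
Let $K\ge1$ be an integer with $n\ge2mK$. Put $\ell=\lceil n/(mK)\rceil\ge2$ and $b=K\ell$, so that $n/m\le b\le2n/m$.

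Cut the visits to each $x$ into consecutive *runs* of length $b$, and each run into $K$ *blocks* of length $\ell$. At most $2m$ runs are opened. Define
$$T=\sum_{\text{runs}}\ \sum_{j=1}^Kj\sum_{u<t\text{ in block }j}H_x(Y_u,Y_t).$$
We may assume that each potential run reads its responses from its own list of $b$ i.i.d. draws from $P_x$. Whether a run is opened is independent of its list.

**Truncation.** Fix $x$, write $p,q$ for the two mass functions, and let $f=p/q-1$. Then $H_x\ge\tilde H$, where
$$\tilde H(y,y')=\min\{1/q(y),\,3/p(y)\}\,\mathbf 1\{y=y'\}-1 .$$
Integrating $y'$ under $p$ gives $\tilde f(y)=\min\{f(y),2\}$. Since $\mathbb E_qf=0$,
$$\rho^2:=\mathbb E_p\tilde f=\mathbb E_q\big[f^2\mathbf 1\{f\le2\}+(2+f)\mathbf 1\{f>2\}\big].$$
This formula and $\mathrm{TV}(p,q)=\mathbb E_q\max\{-f,0\}$ imply
$$\mathrm{TV}(p,q)\le\rho\le\sqrt2,\qquad\mathbb E_p\tilde f^2\le4\rho^2,\qquad|\tilde f|\le\sqrt{2N}\rho .$$
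With $\zeta=\tilde f-\rho^2$, the Hoeffding decomposition is
$$\tilde H(y,y')=\rho^2+\zeta(y)+\zeta(y')+H^\circ(y,y'),$$
where $H^\circ$ is degenerate and $\mathbb E_{p\otimes p}(H^\circ)^2\le9N$. Under the null, $H_x=H^\circ$.

Let $I$ be the number of visits in a run, and put $Z=\sum_{\text{runs}}(I\rho)^2$. By Cauchy–Schwarz, $Z\ge(nD_n)^2/(2m)$. We bound the three parts of the decomposition in turn.

**Degenerate part.** Its total $U$ is a martingale sum. Extending the sum of squared increments to the full list of every opened run gives
$$\mathbb EU^2\le2m\sum_{j\le K}j^2\binom\ell2\,9N\le9mNKb^2.$$
Rejecting when $T>3b\sqrt{mNK/\alpha}$ therefore has level $\alpha$.

**Constant part.** Let $n_j$ be the block sizes of a run and $J=\lceil I/\ell\rceil$. The sum $\sum_jj\binom{n_j}2$ equals $\binom I2$ if $J=1$, and is at least $\binom J2\binom\ell2$ otherwise. In both cases it is at least $(I^2-1)/16$. The constant part is thus at least $Z/16-m$.

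**Linear part.** A run contributes $\sum_jj(n_j-1)\Sigma_j$, where $\Sigma_j$ is the sum of $\zeta(Y_t)$ over block $j$. Let $\Xi$ be the largest absolute partial sum of $\zeta$ within a block of the full list. The contribution differs from $\sum_{j\ge2}j(\ell-1)\Sigma_j$ only at $j=1$ and $j=J$. The difference is at most
$$3I\Xi\le(I\rho)^2/32+72(\Xi/\rho)^2,$$
where $0/0=0$. Doob's inequality gives $\mathbb E(\Xi/\rho)^2\le16b$. The maximal Bernstein inequality gives $\mathbb P(\Xi/\rho>z)\le2K\exp\big(-cz^2/(\ell+\sqrt Nz)\big)$. Hence
$$\mathbb E(\Xi/\rho)^2\le C\Gamma,\qquad\Gamma=\min\{b,\ \ell\log(2K)+N\log^2(2K)\}.$$

The total $M=\sum_{\text{runs}}\sum_{j\ge2}j(\ell-1)\Sigma_j$ is a martingale sum. Its coefficient at the $i$-th visit of a run is at most $2i$, so its predictable variance is at most $16bZ$. By Theorem B.2, $M\ge-Z/64-Cb$ with probability at least $1-\alpha/3$.

**Conclusion.** Apply Markov's inequality to $U^2$ and to $\sum_{\rm runs}(\Xi/\rho)^2$. With probability at least $1-\alpha$,
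$$T\ge Z/64-C\big(b\sqrt{mNK}+m\Gamma\big).$$
Put $\vartheta=n\varepsilon^2/m$. On $\{D_n\ge\varepsilon\}$ we have $Z\ge\vartheta n/2$. So the test detects $\varepsilon$ provided that
$$\vartheta\ge C\sqrt{NK/m}\quad\text{and}\quad\vartheta\ge C\min\big\{1,\ (1/K+\sqrt N\varepsilon)\log(2K)\big\}.$$

Let $\vartheta_0=n_0\varepsilon^2/m=(N/m)^{1/2}+(N/m)^{1/3}+\min\{\sqrt N\varepsilon,1\}$, and choose $K=\lceil1/\vartheta_0\rceil$.

- If $\vartheta_0\ge1$, then $K=1$, and $\vartheta\ge C\vartheta_0$ suffices.
- If $\vartheta_0<1$, then $K\le2/\vartheta_0$, $N/m\le\vartheta_0^3$ and $\sqrt N\varepsilon\le\vartheta_0$, so $\vartheta\ge C\vartheta_0\log(2K)$ suffices.

In both cases $n/(mK)=\vartheta/(K\varepsilon^2)\ge2$, as required. Finally, $\log(2K)\le C\log(2+\min\{m,\varepsilon^{-2}\}/N)$. ∎

### A.5 Proof of Theorem 10(ii)

It suffices to treat the three terms of $n_0$ separately. Let each $Q_x$ be uniform on $2k\le N$ symbols $(i,\sigma)\in\{1,\dots,k\}\times\{\pm1\}$. For $\mathbf u\in[-\frac12,\frac12]^k$, let $p_{\mathbf u}(i,\sigma)=(1+\sigma u_i)/(2k)$. Its total variation distance from $Q_x$ is $\sum_i|u_i|/(2k)$, and its $\chi^2$ divergence is $|\mathbf u|^2/k$.

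**First term.** Following Paninski (2008), take $k=\lfloor N/2\rfloor$, i.i.d. uniform covariates, and an independent uniform $\mathbf u\in\{\pm4\varepsilon\}^k$ for each $x$. The computation (13) and Lemma 14 rule out detection for $n\le c\sqrt{mN}/\varepsilon^2$.

**Designs that abandon a covariate.** For the other two terms, set $P_m=Q_m$. For each $x<m$, draw $\mathbf u$ independently from a prior and set $P_x=p_{\mathbf u}$. Reserve a window of $b$ consecutive times for each $x<m$. This covers every $n\le(m-1)b$.

Suppose we have weights $\Lambda_t\ge0$, depending on the draw from the prior and on the first $t$ responses of the window, with
$$\Lambda_0=1,\qquad\Lambda_t\le\Lambda_{t-1}(1+\sigma_tu_{i_t}).$$
The design starts the window at $x$. After the $t$-th response, it stays at $x$ with probability $\Lambda_t/(\Lambda_{t-1}(1+\sigma_tu_{i_t}))$. Otherwise it abandons $x$ and spends the rest of the window at $m$. The probability of observing a given sequence of $t$ responses and staying is then $(2k)^{-t}\Lambda_t$.

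Write $\mathbb E_{\mathbf u}$ for the prior mean and $\mathbb E_Q$ for the mean over uniform responses. Under $\bar{\mathbb P}$, given that the design stays, the next response has law $p_{\hat{\mathbf u}}$ with $\hat{\mathbf u}=\mathbb E_{\mathbf u}[\mathbf u\Lambda_t]/\mathbb E_{\mathbf u}\Lambda_t$. Let $\pi_0$ consist of the conditional laws of $X_t$ given the past under $\bar{\mathbb P}$. The chain rule and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(\bar{\mathbb P},\mathbb P_{Q,\pi_0})\le\frac mk\sum_{t<b}\mathbb E_Q\frac{|\mathbb E_{\mathbf u}[\mathbf u\Lambda_t]|^2}{\mathbb E_{\mathbf u}\Lambda_t},\tag{14}$$
where $0/0=0$.

**Second term.** We may assume $N\le m$, since otherwise the first term is larger. Take $k=\lfloor N/2\rfloor$, $\eta=4\varepsilon$, and $\mathbf u$ uniform on $\{\pm\eta\}^k$. Let $b=\lfloor c_1(k/m)^{1/3}/\eta^2\rfloor$ and $\vartheta=b\eta^2\le c_1$, with $c_1$ small. If $b=0$, the second term is $O(m)$ and the third term covers it. Otherwise set
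$$\Lambda_t=\min\big\{\Lambda_{t-1}(1+\sigma_tu_{i_t}),\ e^{-t/(20b)}\big\}=:e^{-t/(20b)-R_t}.$$

Under $Q$ and for fixed $\mathbf u$, $R_t$ is a random walk reflected at zero, with steps $-\log(1\pm\eta)-1/(20b)$. It has the law of the running maximum of the unreflected walk. A step has mean at most $-1/(40b)$ and deviates from its mean by at most $2\eta$. The exponential of the walk divided by $80\vartheta$ is therefore a supermartingale, and
$$\mathbb P_Q(R_t>z)\le e^{-z/(80\vartheta)}.$$
The probability of abandoning $x$ is at most $1-\mathbb E_Q\Lambda_b\le1/20+80\vartheta\le1/10$. This is condition (b) of Lemma 14.

By Bessel's inequality, $|\mathbb E_{\mathbf u}[\mathbf ue^{-R_t}]|^2\le\eta^2\operatorname{Var}_{\mathbf u}(e^{-R_t})$. Every $[0,1]$-valued variable $V$ satisfies $\operatorname{Var}V/\mathbb EV\le4\mathbb E(1-V)^2$, as one sees by treating $\mathbb EV\ge1/2$ and $\mathbb EV<1/2$ separately. Each summand in (14) is thus at most
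$$4\eta^2\,\mathbb E_Q\mathbb E_{\mathbf u}R_t^2\le C\eta^2\vartheta^2.$$
The divergence is at most $Cm\vartheta^3/k\le Cc_1^3$, and Pinsker's inequality gives (a). Since $(m-1)b\ge c(m^2N)^{1/3}/\varepsilon^2$, this proves the second term.

**Third term.** Here we make (14) vanish. The prior reserves rare amplitudes for each coordinate, and the design uses them one at a time to recenter the posterior. With $\eta=8\varepsilon$ and $c_1$ small, put
$$k=\min\{\lfloor N/2\rfloor,\lfloor c_1^2/\eta^2\rfloor\},\qquad\ell=\lfloor c_1/(\sqrt k\,\eta)\rfloor,\qquad b=k\ell,\qquad J=\lceil6k^{1/3}\ell\rceil .$$
For small $\varepsilon_0$ we have $k,\ell\ge1$, $\ k\ell^2\eta^2\le c_1^2$, and $b\ge c\min\{\sqrt N/\varepsilon,\varepsilon^{-2}\}$. For $1\le j\le J$, let
$$\omega_j=\frac{\ell}{16(\ell+j)^2},\qquad\kappa_j=\frac{16\eta^2}{\omega_j}.$$
Then $\sum_j\omega_j\le1/16$, $\ j\omega_j\le1/64$, and $\sum_j\kappa_j\le Cc_1^2$.

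Independently for each $i$, draw a label that equals $j$ with probability $\kappa_j$ and $\infty$ otherwise. Set $u_i=\pm\omega_{\text{label}}$ with a uniform sign, where $\omega_\infty=\eta$. Then $\mathbb E u_i^2\le2\eta^2$.

Let $\Lambda_t$ be a product of one weight per coordinate. The weight $\lambda$ of coordinate $i$ is a function of its label and sign, and starts at $1$. We maintain $0\le\lambda\le2$ and $\mathbb E_{\mathbf u}[u_i\lambda]=0$. When coordinate $i$ is observed for the $j$-th time, with $j\le J$ and sign $\sigma$, update the weight in two steps.

1. Replace $\lambda$ by $\min\{2,\lambda(1+\sigma u_i)\}$. This changes it by at most $2|u_i|$, so now $|\mathbb E_{\mathbf u}[u_i\lambda]|\le4\eta^2$.
2. Lower $\lambda$ on the atom with label $j$ whose sign is that of $\mathbb E_{\mathbf u}[u_i\lambda]$, until this mean is zero.

Step 2 is feasible. That atom has not been lowered before, so its weight is at least $(1-\omega_j)^j\ge1/2$. It can therefore absorb a first moment of $\omega_j\cdot\frac{\kappa_j}2\cdot\frac12=4\eta^2$. At the $(J+1)$-th observation of the coordinate, set $\lambda=0$.

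By independence of the coordinates, $\mathbb E_{\mathbf u}[\mathbf u\Lambda_t]=0$ for all $t$. So (14) gives $\bar{\mathbb P}=\mathbb P_{Q,\pi_0}$, which is (a).

It remains to check (b). For label $j$, the cap in step 1 is inactive during the first $j$ observations. For label $\infty$, it is inactive during the first $J$, because $J\eta\le7c_1$. Let $n_i$ count the occurrences of coordinate $i$ among $b$ draws from $p_{\mathbf u}$. The design can abandon $x$ only if some $n_i$ reaches the label of $i$ or exceeds $J$.

The counts are binomial with mean $\ell\ge1$ and independent of the labels, and $\mathbb En_i^3\le5\ell^3$. The probability of abandoning $x$ is therefore at most
$$k\,\mathbb E\Big[\frac{256\,\eta^2\,n_i(\ell+n_i)^2}{\ell}\Big]+\frac{5k\ell^3}{J^3}\le Cc_1^2+\frac5{216}.$$
Moreover, $\mathrm{TV}(P_x,Q_x)\ge\eta/4=2\varepsilon$ unless more than half of the labels are finite, which has probability at most $Cc_1^2$. So (b) holds for small $c_1$, and Lemma 14 proves the third term.

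For the last statement of the theorem, let $N\ge\min\{m,\varepsilon^{-2}\}$. The logarithm in (i) is then bounded. Since $(m^2N)^{1/3}=(\sqrt{mN})^{2/3}m^{1/3}\le\sqrt{mN}+m$, we have $n_0\asymp(\sqrt{mN}+m)/\varepsilon^2$. ∎

## B EXTERNAL RESULTS

**Theorem B.1 (Burkholder, 1988).** *If $(d_t)$ are martingale differences in a Hilbert space and $2\le p<\infty$, then*
$$\Big\|\sum_td_t\Big\|_{L^p}\le(p-1)\Big\|\Big(\sum_t\|d_t\|^2\Big)^{1/2}\Big\|_{L^p}.$$

**Theorem B.2 (Dubins and Savage, 1965).** *Let $(M_t)$ be a square-integrable real martingale with $M_0=0$ and predictable variance $(V_t)$. For $\lambda,z>0$,*
$$\mathbb P(M_t\ge\lambda V_t+z\text{ for some }t)\le\frac1{1+\lambda z}.$$

**Theorem B.3 (Chavel, 1984, Chapter VI; Aubin, 1998, Theorem 4.13).** *Let $\mathcal Y$ be as in Section 4.1. The heat semigroup is a contraction on every $L^p$, and $\operatorname{tr}e^{2\tau\Delta}\le C\tau^{-d'/2}$ for $\tau\le1$. The gradient of the Green function is bounded by $C\operatorname{dist}(y,y')^{1-d'}$; on the circle this is elementary. Consequently, by Schur's test, $\nabla\Delta^{-1}$ is bounded on the mean-zero functions in $L^p$ for all $1\le p\le\infty$.*
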